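\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\setcitestyle{square,authoryear}
\newcommand{\df}[1]{\textbf{#1}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\title{Logarithmically Many Swaps Remove Envy\\ When Utilities Are Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents must receive one of $n$ objects in each of $T$ periods. We ask in how many periods an agent has to swap objects with someone she envies before her envy is gone. For additive utilities, we show that there is always an allocation in which $O(\log n)$ swaps suffice for every pair of agents, however large $T$ is. It can be found in expected polynomial time. If $\lfloor n/2\rfloor$ swaps are allowed instead, the allocation can be chosen Pareto efficient, so three agents with additive utilities always have an efficient and swap envy-free allocation. We leave open whether one swap suffices for every $n$.
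\end{abstract}

\section{Introduction}

Alice and Bob are residents at a hospital that assigns each of its $n$ residents to a different rotation every month. The schedule for the next $T$ months is posted, and Alice finds that she would rather have Bob's schedule than her own. The hospital would like to tell her that the difference is small: ``Had you and Bob traded rotations in just these few months, you would not envy him.'' How few can the hospital promise?

If one month is always enough, the schedule is \df{swap envy-free (swapEF)} in the multi-dimensional model of \citet*{EGL}. They show that an alternating serial dictatorship is swapEF when utilities are additive and $T\le 4$. For longer horizons they propose a weaker property, \df{swap bounded envy (swapBE)}, in which Bob trades with a hypothetical reference schedule that Alice likes no more than her own. They obtain it, together with envy-freeness up to one good (EF1), from a mechanism that combines Top Trading Cycles and Serial Dictatorship (TTC+SD).

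We keep Alice's actual schedule and count the swaps. On this measure the existing mechanisms deteriorate as the horizon grows. The alternating serial dictatorship may need $T/4$ swaps. TTC+SD may need $T/2-1$ swaps with only three agents (Example~\ref{ex:ttc}), although no allocation at all needs more than $\lceil T/2\rceil$.

The reason is that a bound on the size of envy says little about swaps. EF1 bounds Alice's envy by the value of one of Bob's rotations. But Alice may have an equally valuable rotation in that same month, and then the swap does nothing. Her envy may come entirely from hundreds of months in which Bob does slightly better. A bound on swaps has to hold at the scale at which two schedules actually differ. That scale depends on the pair, on who is looking, and on the allocation itself.

Our main result, Proposition~\ref{prop:main}, is that with additive utilities \emph{$O(\log n)$ swaps always suffice}. The bound does not depend on $T$. Agents may rank objects differently, the objects may change from period to period, and utilities may have any signs and magnitudes. In fact we prove more: for every pair of agents there are $O(\log n)$ periods outside of which the first does not envy the second at all.

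The idea is to make sure that any two bundles differ in enough periods that matter. A uniformly random allocation does this, but it typically creates envy of order $\sqrt T$ when objects are worth between zero and one. We construct a lottery that still draws each period's assignment uniformly with probability one half, and yet keeps envy at $O(\log (nT))$ with probability at least $7/8$ (Proposition~\ref{prop:lottery}). We first solve an easier problem, in which fictitious \emph{proxies} collect bundles with no regard for supply. We then couple the proxies with the real agents so that the effect of limited supply is common to all bundles, and cancels from every comparison.

We also consider efficiency. With additive utilities there is always a Pareto efficient allocation for which $\lfloor n/2\rfloor$ swaps suffice (Proposition~\ref{prop:po}). For three agents this gives swapEF itself, at every horizon.

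Our results are upper bounds. We know of no additive example that requires two swaps, and we do not claim that $\log n$ is the right order. The constant in Proposition~\ref{prop:main} is large, so Proposition~\ref{prop:po} gives the better bound for small $n$. Neither allocation is claimed to be EF1.

\paragraph{Related Literature.}
SwapEF is due to \citet{CN}, and is studied for bundles of equal size by \citet*{BBV} and \citet*{MMP}. In those papers the two swapped objects need not belong to the same period. \citet*{CDDS} count such swaps under arbitrary non-additive valuations. They show that, for bundles of size $q$, $k$ swaps suffice for every number of agents if and only if $q\le 2k$. We use the same-period swaps of \citet{EGL}. To our knowledge, no bound independent of $T$ has been stated for these when $n\ge 3$.

The model is a special case of allocation under category constraints. There, \citet{BB} obtain EF1 from the envy-cycle method of \citet{LMMS}, and \citet*{SHS} combine approximate envy-freeness with efficiency for two agents. For any $n$, \citet{IM} find an efficient allocation in which any one agent can be made envy-free by reallocating at most $n(n-1)$ objects. The reallocation may involve third parties, so it does not bound the number of swaps between two agents. Section~\ref{sec:welfare} adapts their method to swaps and obtains a bound linear in $n$. Our logarithmic bound uses a different method.

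Two further ideas have precedents. \citet{GHLT} argue, for goods with copies, that what two bundles have in common should not excuse envy between them. Definition~\ref{def:outside} is in the same spirit. The separate treatment of each agent's largest objects follows \citet{MS}, who use it to turn discrepancy bounds into bounds of order $\sqrt n$ on the number of goods to be removed.

\section{Setup}

A multi-dimensional allocation problem consists of
\begin{itemize}
\item a set of agents $\mathcal N=\{1,\dots,n\}$, with $n\ge2$,
\item disjoint sets $O_1,\dots,O_T$ of $n$ objects each, one set for each period, and
\item a utility function $u_i:\bigcup_t O_t\to\mathbf R$ for each agent $i$.
\end{itemize}
A \df{bundle} is a tuple $y=(y_1,\dots,y_T)\in X=\prod_t O_t$. An \df{allocation} is a sequence $\mu=(\mu_t)$ of bijections $\mu_t:\mathcal N\to O_t$, and $\mu(i)=(\mu_1(i),\dots,\mu_T(i))$ is the bundle of agent $i$. Outside options play no role.

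\paragraph{Preferences.}
Utilities are \df{additive} throughout: $u_i(y)=\sum_t u_i(y_t)$. When an allocation and an ordered pair of agents $(i,j)$ are understood, we write
\[
d_t=u_i(\mu_t(j))-u_i(\mu_t(i)).
\]
The \df{envy} of $i$ toward $j$ is $\sum_t d_t$, and $i$ envies $j$ if it is positive. A swap in period $t$ changes the sign of $d_t$.

\paragraph{Fairness.}
We use two measures of the distance from envy-freeness.

\begin{definition}
An allocation is \df{$k$-swapEF} if, for all $i\neq j$, there is a set $S$ of at most $k$ periods such that $\sum_{t\notin S}d_t-\sum_{t\in S}d_t\le 0$.
\end{definition}

\begin{definition}\label{def:outside}
An allocation is \df{envy-free outside $k$ periods} if, for all $i\ne j$, there is a set $S$ of at most $k$ periods such that $\sum_{t\notin S}d_t\le 0$.
\end{definition}

So $1$-swapEF is swapEF. The second property is more convenient in proofs, and it implies the first.

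\begin{lemma}\label{lem:half}
An allocation that is envy-free outside $2k$ periods is $k$-swapEF.
\end{lemma}

\begin{proof}
Fix $i,j$ and a set $S$ as in Definition~\ref{def:outside}. Deleting from $S$ a period with $d_t\le0$ preserves the inequality, so assume $d_t>0$ on $S$. Let $S'$ consist of the $\min\{k,|S|\}$ periods of $S$ with the largest $d_t$. Then
$\sum_{t\notin S'}d_t\le\sum_{t\in S\setminus S'}d_t\le\sum_{t\in S'}d_t$.
\end{proof}

\section{Fair allocation mechanisms}

\subsection{Mechanisms based on serial dictatorship}

In a serial dictatorship (SD), agents pick their favorite remaining object of the period in a given order. If the order is reversed every period, then $j$ picks before $i$ in at most $\lceil T/2\rceil$ periods, and $d_t\le0$ in all the others. By Lemma~\ref{lem:half}, the outcome is $\lceil T/4\rceil$-swapEF. That many swaps are needed when agents have identical utilities, the odd periods are alike and have objects of distinct values, and the even periods are worthless.

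The \df{TTC+SD mechanism} of \citet{EGL} assigns the first period arbitrarily. Before each later period, it lets agents trade their accumulated bundles by Top Trading Cycles. It then runs an SD in which agents who left TTC later pick earlier. We need the following familiar consequence \citep{LMMS,BB}.

\begin{lemma}\label{lem:ttc}
Suppose that $|u_i(o)-u_i(o')|\le R_i$ whenever $o$ and $o'$ belong to the same period. Then, under TTC+SD, the envy of $i$ toward any agent is at most $R_i$.
\end{lemma}

\begin{proof}
The bound holds after the first period. TTC preserves it, because the set of bundles is unchanged and nobody is made worse off. If $i$ envies $j$ after TTC, then $j$ left TTC before $i$. So $i$ picks first, and her envy toward $j$ does not grow. If $i$ does not envy $j$, then one more period creates envy of at most $R_i$.
\end{proof}

This bound on the size of envy does not limit the number of swaps.

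\begin{example}[TTC+SD may need $T/2-1$ swaps]\label{ex:ttc}
Let $T\ge4$, with objects $a,b,c$ in each period. Their utilities are $(2,0,1)$ for Alice, $(0,2,1)$ for Bob, and $(0,1,2)$ for Carol, with two exceptions. In period $T-2$, Alice's utilities for $b$ and $c$ are raised by $2T$. In period $T-1$, Bob's utility for $a$ is raised by $2T$.

Start by giving $a,b,c$ to Alice, Bob, and Carol. There is no envy before period $T-2$. Break the tie in that period so that Alice picks last. She is then the only envious agent, and picks first in period $T-1$. So the assignment is the same in each of the first $T-1$ periods. In the final TTC, Carol keeps her bundle, while Alice and Bob trade theirs, since $2T>2(T-1)$. Alice ends with $(b,\dots,b,a)$ and Carol with $(c,\dots,c)$. For this pair, $d_t=1$ for $t<T$ and $d_T=-1$. Alice's envy is $T-2$, and a swap lowers it by at most $2$.
\end{example}

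\subsection{A proxy lottery}\label{sec:lottery}

In the example, Alice and Carol hold nearly equivalent objects in the one period that matters most to Alice. We shall prevent such coincidences by randomizing. This subsection shows how to do so without creating much envy.

Throughout the subsection, utilities are denoted by $v_i$, and every object has a utility in $[0,1]$. Let $m=nT\ge2$ be the number of objects, and let $L=\lceil 90\ln m\rceil$. The \df{density} of a set of bundles is the fraction of $X$ that it contains.

\subsubsection{Targets}
For the moment, ignore supply. Given numbers $c_1,\dots,c_n$, which we call targets, let
\[
K=\{y\in X: v_i(y)\le c_i\text{ for all }i\},\qquad A_j=\{y\in K: v_j(y)>c_j-1\}.
\]
If each agent $j$ held a bundle in $A_j$, all envy would be less than $1$. Targets can be chosen so that such bundles are not very rare.

\begin{lemma}\label{lem:targets}
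There are targets in $\{0,\dots,T\}$ for which every $A_j$ has density at least $1/(2m)$.
\end{lemma}

\begin{proof}
Start from $c_i=T$ for all $i$, so that $K=X$. While some $A_j$ has density less than $1/(2m)$, lower $c_j$ by one. Such a step removes exactly the current $A_j$ from $K$. Hence $K$ is nonempty after each of the first $2m$ steps, which implies that all targets are still nonnegative. The targets initially sum to $m$, so the procedure stops within $m$ steps.
\end{proof}

Fix such targets. A bundle $y$ is \df{on target for $j$} if
\[
v_i(y)\le c_i+L\ \text{ for all } i,\qquad\text{and}\qquad v_j(y)\ge c_j-1-L.
\]
A \df{rule} $q$ builds a random bundle one period at a time. Given the objects $y_{<t}$ drawn so far, it draws $y_t$ from a distribution $q(\cdot\mid y_{<t})$ on $O_t$. The rule is \df{nearly uniform} if all these conditional probabilities lie in $[\frac{7}{8n},\frac{9}{8n}]$.\footnote{Such rules are semi-random sources in the sense of \citet{SV}. The one built in Lemma~\ref{lem:rule} is a Doob transform of the uniform rule.}

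\begin{lemma}\label{lem:rule}
If $A_j$ has density at least $1/(4m)$, then there is a nearly uniform rule $q_j$ whose bundle is off target for $j$ with probability at most $1/(64m)$.
\end{lemma}

\begin{proof}
Define
\[
\varphi(y)=\max\Big\{0,\ \max_i\,(v_i(y)-c_i),\ c_j-1-v_j(y)\Big\},\qquad
f(y)=(8/9)^{\min\{\lceil\varphi(y)\rceil,\,L\}}.
\]
Then $f=1$ on $A_j$. If $y$ is off target, then $\varphi(y)>L$, and $f(y)=(8/9)^L\le e^{-L/9}\le m^{-10}$. Replacing one object of $y$ changes $\varphi$ by at most $1$, so it changes $f$ by a factor of at most $9/8$.

Let $V(y_{\le t})$ be the average of $f$ over all bundles that begin with $y_{\le t}$, and let $V_0\ge1/(4m)$ be the average over $X$. Set
\begin{equation}\label{eq:rule}
q_j(o\mid y_{<t})=\frac{V(y_{<t},o)}{\sum_{o'\in O_t}V(y_{<t},o')}.
\end{equation}
The $n$ terms of the denominator are within a factor $9/8$ of one another. So these probabilities lie in $[\frac{8}{9n},\frac{9}{8n}]$, and the rule is nearly uniform.

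The denominator equals $nV(y_{<t})$. The product of the conditional probabilities therefore telescopes, and bundle $y$ is drawn with probability $n^{-T}f(y)/V_0$. The off-target bundles have total probability at most $4m\cdot m^{-10}\le 1/(64m)$.
\end{proof}

\subsubsection{The lottery}
Agents cannot simply follow their rules, because two of them might draw the same object. Instead, each agent $j$ is given $T$ \df{proxies} $(j,1),\dots,(j,T)$. Proxy $(j,\ell)$ builds a fictitious bundle $Y^{j,\ell}$, which uses up no objects. The agent's odds are tilted toward what her proxies want, and they in turn tend to copy what she gets.

Formally, at the start of period $t$, the \df{proxy lottery} computes, for $o\in O_t$,
\[
q_t^{j,\ell}(o)=q_j(o\mid Y^{j,\ell}_{<t}),\qquad
q_t^j(o)=\frac1T\sum_\ell q_t^{j,\ell}(o),\qquad
\bar q_t(o)=\frac1n\sum_j q_t^j(o),
\]
and
\begin{equation}\label{eq:p}
p_t^j(o)=\frac1n+2\big(q_t^j(o)-\bar q_t(o)\big).
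\end{equation}
The numbers $p_t^j(o)$ sum to one over $o$, and also over $j$. They lie in $[\frac1{2n},\frac3{2n}]$, because the rules are nearly uniform. So the matrix with entries $2p_t^j(o)-\frac1n$ is doubly stochastic. By the Birkhoff--von Neumann theorem, it is the matrix of marginals of some distribution $\pi_t$ over bijections. The period then has two steps.
\begin{enumerate}
\item With probability $1/2$, draw $\mu_t$ uniformly at random. Otherwise draw it from $\pi_t$. Thus $j$ receives $o$ with probability $p_t^j(o)$.
\item Each proxy $(j,\ell)$, independently, sets $Y_t^{j,\ell}=\mu_t(j)$ with probability $1/2$. Otherwise it draws $Y^{j,\ell}_t$ from $2q_t^{j,\ell}-p_t^j$.
\end{enumerate}
The last expression is a probability distribution: it sums to one, and its entries are at least $\frac7{4n}-\frac3{2n}>0$.

\begin{proposition}\label{prop:lottery}
Suppose that utilities are additive, and that every object has a utility in $[0,1]$. The proxy lottery has the following properties.
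\begin{enumerate}
\item[(a)] Conditional on $\mu_1,\dots,\mu_{t-1}$, every bijection is chosen in period $t$ with probability at least $1/(2\cdot n!)$, and every agent receives every object of $O_t$ with probability at most $3/(2n)$.
\item[(b)] With probability at least $7/8$, we have $v_i(\mu(j))-v_i(\mu(i))\le 400\ln(nT)$ for all $i,j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H_t$ be the history of all agents and proxies before period $t$. By Step 1, the bounds in (a) hold conditional on $H_t$, and (a) follows by averaging. Part (b) rests on two claims.

\begin{claim}\label{cl:target}
With probability at least $15/16$, every bundle $Y^{j,\ell}$ is on target for $j$.
\end{claim}

Conditional on $H_t$, the distribution of $Y_t^{j,\ell}$ is
\[
\tfrac12p_t^j+\tfrac12\big(2q_t^{j,\ell}-p_t^j\big)=q_j(\cdot\mid Y^{j,\ell}_{<t}).
\]
So each proxy of $j$, viewed alone, follows the rule $q_j$. It is off target with probability at most $1/(16m)$, which is weaker than what Lemma~\ref{lem:rule} provides. A union bound over the $m$ proxies proves the claim.

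Next, define
\[
Z_i=\sum_t\sum_{o\in O_t}\Big(\bar q_t(o)-\frac1{2n}\Big)v_i(o),\qquad
D_{ij}=\frac1T\sum_\ell v_i(Y^{j,\ell})-\frac12v_i(\mu(j))-Z_i.
\]
The random variable $Z_i$ may be large, but it does not depend on $j$.

\begin{claim}\label{cl:track}
With probability at least $15/16$, we have $|D_{ij}|\le3\ln m$ for all $i,j$.
\end{claim}

Conditional on $H_t$ and $\mu_t$, the draws of the proxies in period $t$ are independent. Write $\delta_o$ for the point mass at $o$. By \eqref{eq:p}, the conditional distributions of $j$'s proxies have average
\[
\tfrac12\delta_{\mu_t(j)}+q_t^j-\tfrac12p_t^j=\tfrac12\delta_{\mu_t(j)}+\bar q_t-\tfrac1{2n}.
\]
Therefore
\[
D_{ij}=\sum_{t}\sum_\ell\frac1T\Big(v_i(Y_t^{j,\ell})-\mathbf E\big[v_i(Y_t^{j,\ell})\mid H_t,\mu_t\big]\Big).
\]
In each period, reveal $\mu_t$ first, and then the draws of the proxies one at a time. This makes $D_{ij}$ a sum of $T^2$ martingale differences, each conditionally confined to an interval of length $1/T$. The Azuma--Hoeffding inequality gives $\Pr(|D_{ij}|>s)\le2e^{-2s^2}$. For $s=3\ln m$ this is at most $2m^{-12}$. Since $2n^2m^{-12}<1/16$, the claim follows.

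When the events in both claims occur, the terms $Z_i$ cancel, and
\begin{align*}
\tfrac12\big(v_i(\mu(j))-v_i(\mu(i))\big)
&=\frac1T\sum_\ell v_i(Y^{j,\ell})-\frac1T\sum_\ell v_i(Y^{i,\ell})-D_{ij}+D_{ii}\\
&\le(c_i+L)-(c_i-1-L)+6\ln m.
\end{align*}
So envy is at most $4L+2+12\ln m\le372\ln m+6\le400\ln m$.
\end{proof}

\subsection{Combining the proxy lottery with TTC+SD}\label{sec:combined}

We return to arbitrary additive utilities $u_i$. Let $r=\lceil10^6\ln n\rceil$; we have not tried to optimize the constant. If $T\le r$, the \df{combined mechanism} returns any allocation. Otherwise it proceeds as follows.
\begin{enumerate}
\item For each $i$ and $t$, subtract from $u_i$ on $O_t$ a median of its values there. This does not affect any $d_t$. Now at least $n/2$ objects of $O_t$ have $u_i\le0$, and at least $n/2$ have $u_i\ge0$.
\item Let $B_i$ consist of the $rn$ objects, from all periods together, with the largest $|u_i|$. Call them \df{big} for $i$. Let $\tau_i=\min_{o\in B_i}|u_i(o)|$, and define truncated utilities
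\[
\bar u_i(o)=\max\{-\tau_i,\min\{\tau_i,u_i(o)\}\}.
\]
Note that $\bar u_i=u_i$ outside $B_i$, and $|\bar u_i|=\tau_i$ on $B_i$.
\item Let $W$ be the set of periods that contain an object that is big for some agent. Allocate these periods by the proxy lottery, with $v_i=(\bar u_i+\tau_i)/(2\tau_i)$, or $v_i=0$ if $\tau_i=0$.
\item Allocate the remaining periods by TTC+SD, as a separate problem.
\end{enumerate}

Each bundle should contain on the order of $r$ objects that are big for $i$. That is few enough for the corresponding periods to be set aside. It is also enough for every other agent to beat $i$ clearly in many of them. Since $i$'s total envy in truncated utilities is small, she must then be ahead in the periods that remain.

\begin{proposition}\label{prop:main}
Suppose that utilities are additive. For every $n\ge2$ and every $T$, there is an allocation that is envy-free outside $6r$ periods, and hence $3r$-swapEF, where $r=\lceil10^6\ln n\rceil$. The combined mechanism produces one with probability at least $3/4$. If utilities are rational, one can be found in expected polynomial time.
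\end{proposition}

\begin{proof}
The case $T\le r$ is trivial, so let $T>r$. For a pair $(i,j)$, write $\bar d_t=\bar u_i(\mu_t(j))-\bar u_i(\mu_t(i))$. Truncation is monotone and does not increase distances, so $\bar d_t$ lies between $0$ and $d_t$.

\begin{claim}\label{cl:small}
With probability at least $7/8$, every pair $(i,j)$ has $\sum_t\bar d_t\le r\tau_i/16$.
\end{claim}

We have $|W|\le rn^2$ and $r\le10^6n\le n^{21}$, so $n|W|\le n^{24}$. By Proposition~\ref{prop:lottery}(b), with probability at least $7/8$ the periods in $W$ contribute at most $2\tau_i\cdot9600\ln n$ for every pair. In the other periods $\bar u_i=u_i\in[-\tau_i,\tau_i]$, so they contribute at most $2\tau_i$, by Lemma~\ref{lem:ttc}. The claim follows from $19200\ln n+2\le r/16$.

Call period $t$ \df{decisive} for $(i,j)$ if $\bar d_t\ge\tau_i$ and at least one of $\mu_t(i),\mu_t(j)$ belongs to $B_i$.

\begin{claim}\label{cl:spread}
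With probability at least $7/8$, both of the following hold. For every $i$, no bundle contains more than $3r$ objects of $B_i$. Every pair $i\ne j$ with $\tau_i>0$ has at least $r/16$ decisive periods.
\end{claim}

We use the Chernoff bounds in the following form. Let $I_t$ be an adapted sequence of indicators, and let $\rho_t\ge0$ be constants with sum $M$. If $\Pr(I_t=1\mid\text{past})\le\rho_t$ for all $t$, then $\Pr(\sum_tI_t\ge2M)\le e^{-M/3}$. If $\Pr(I_t=1\mid\text{past})\ge\rho_t$ for all $t$, then $\Pr(\sum_tI_t\le M/2)\le e^{-M/8}$.\footnote{The usual proof applies, as $\mathbf E[e^{\theta I_t}\mid\text{past}]\le\exp(\rho_t(e^\theta-1))$ for $\theta>0$ in the first case and for $\theta<0$ in the second.}

Fix $i$, and let $b_t=|B_i\cap O_t|$, so that $\sum_{t\in W}b_t=rn$. By Proposition~\ref{prop:lottery}(a), a given agent receives an object of $B_i$ in period $t$ with conditional probability at most $3b_t/(2n)$. These bounds sum to $3r/2$. So she receives more than $3r$ such objects with probability at most $e^{-r/2}$.

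Now let $\tau_i>0$, $j\ne i$, and $t\in W$. At least $b_t/2$ objects of $B_i\cap O_t$ have utilities of the same sign. If the sign is positive, the period is decisive whenever $j$ gets one of them and $i$ gets an object with $u_i\le0$. If it is negative, the period is decisive whenever $i$ gets one of them and $j$ gets an object with $u_i\ge0$. In either case, at least $b_tn/4$ ordered pairs of distinct objects make the period decisive. By Proposition~\ref{prop:lottery}(a), each such pair equals $(\mu_t(i),\mu_t(j))$ with conditional probability at least $1/(2n^2)$. So the period is decisive with conditional probability at least $b_t/(8n)$. These bounds sum to $r/8$, so there are fewer than $r/16$ decisive periods with probability at most $e^{-r/64}$.

The claim follows from $n^2(e^{-r/2}+e^{-r/64})<1/8$.

\medskip
\textbf{(Fairness)} With probability at least $3/4$, the events in Claims~\ref{cl:small} and~\ref{cl:spread} both occur. Suppose they do. Fix $i\ne j$, and let
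\[
S=\{t: d_t>0,\text{ and at least one of }\mu_t(i),\mu_t(j)\text{ belongs to }B_i\}.
\]
Then $|S|\le6r$. If $t\notin S$, then either $d_t\le0$, or neither object is big for $i$. In both cases $d_t\le\bar d_t$.

Moreover, $\sum_{t\in S}\bar d_t\ge r\tau_i/16$. This is trivial if $\tau_i=0$. If $\tau_i>0$, it holds because $\bar d_t\ge0$ on $S$ and $S$ contains every decisive period. Hence
\[
\sum_{t\notin S}d_t\le\sum_t\bar d_t-\sum_{t\in S}\bar d_t\le\frac{r\tau_i}{16}-\frac{r\tau_i}{16}=0.
\]
So the allocation is envy-free outside $6r$ periods. It is $3r$-swapEF by Lemma~\ref{lem:half}.

\medskip
\textbf{(Running time)} Only the targets and the rules involve averages over exponentially many bundles, and we replace those by sample averages. We use the notation of Section~\ref{sec:lottery}, so $T$ now counts the periods in $W$.

Draw a sample of independent uniform bundles, and run the procedure of Lemma~\ref{lem:targets} with densities measured in the sample. The proof that it stops is unchanged. There are at most $n(T+1)^n$ possible sets $A_j$. By Hoeffding's inequality, a sample of size polynomial in $m$ estimates all their densities to within $1/(4m)$, with probability at least $0.95$. In that event, the final sets $A_j$ have true density at least $1/(4m)$, as Lemma~\ref{lem:rule} requires.

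Draw a second sample. For each $j$, let $\hat V(y_{\le t})$ be the average of $f(y_{\le t},z_{>t})$ over the sampled bundles $z$. There are at most $2n^{T+1}$ pairs of an agent and a partial bundle, and $m^{-12}\le(8/9)^L\le f\le1$. So a sample of polynomial size ensures, with probability at least $0.95$, that $|\hat V/V-1|\le1/(4T)$ for all these pairs.

Use $\hat V$ in place of $V$ in \eqref{eq:rule}, evaluating it only when needed. The new rule is nearly uniform, since replacing one object changes $\hat V$ by a factor of at most $9/8$. Each conditional probability is at most $1+1/T$ times its old value. So the probability of being off target is at most $e/(64m)<1/(16m)$, which is all that Claim~\ref{cl:target} uses.

All probabilities are rationals of polynomial length, and a Birkhoff--von Neumann decomposition can be computed in polynomial time. One run therefore takes expected polynomial time, and succeeds with probability at least $0.9\cdot\frac34$. Success can be checked by sorting the $d_t$ for each pair. We repeat until a run succeeds.
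\end{proof}

\section{Weighted welfare maximization}\label{sec:welfare}

The combined mechanism assigns some periods at random, and so may be inefficient. \citet{EGL} show that maximizing Nash or utilitarian welfare can violate swapEF. We follow \citet{IM} in maximizing a weighted sum of utilities, with the weights chosen by a fixed-point argument.

The lower bound on the weights, the perturbation, and Claim~\ref{cl:sink} below are adapted from their proof. That proof ends with a possibly different envy-free allocation for each agent. To get a statement about a single allocation, we disregard the periods in which the maximizer is not unique, and apply Sperner's lemma to chains of nested cells.

\begin{proposition}\label{prop:po}
Suppose that utilities are additive. For every $n\ge2$ and every $T$, there is a Pareto efficient allocation that is envy-free outside $n-1$ periods, and hence $\lfloor n/2\rfloor$-swapEF. In particular, if $n\le3$, some allocation is both Pareto efficient and swapEF.
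\end{proposition}

\begin{proof}
Consider the numbers $\sum_{t\in J}(u_i(y_t)-u_i(x_t))$, over all agents $i$, sets of periods $J$, and bundles $x,y$. If they are all zero, any allocation will do. Otherwise, let $\gamma$ be the smallest positive one, let $\Gamma$ be the largest, and set $\eta=\gamma/(n\Gamma)$.

For each period $t$ and bijection $\sigma:\mathcal N\to O_t$, draw $\xi_t(\sigma)$ independently and uniformly from $(0,\eta\gamma/T)$. For $\lambda$ in the simplex $\Delta=\{\lambda\in\mathbf R^n_+:\sum_i\lambda_i=1\}$, let
\[
w_t(\sigma,\lambda)=\xi_t(\sigma)+\sum_i(\lambda_i+\eta)\,u_i(\sigma(i)).
\]
Let $M_t(\lambda)$ be the set of maximizers of $w_t(\cdot,\lambda)$, and let $J(\lambda)$ be the set of periods in which the maximizer is unique. A reassignment changes the sum of the terms $\xi_t$ by less than $\eta\gamma$. This gives the following observation.
\begin{quote}
$(\ast)$ If $\mu_t\in M_t(\lambda)$ for all $t$ in a set $J$, then no reassignment within the periods of $J$ raises $\sum_i(\lambda_i+\eta)\sum_{t\in J}u_i(\mu_t(i))$ by $\eta\gamma$ or more.
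\end{quote}

\begin{claim}\label{cl:ties}
Almost surely, for every $\lambda\in\Delta$, at most $n-1$ periods lie outside $J(\lambda)$.
\end{claim}

Fix $n$ distinct periods, and two bijections $\sigma_t\ne\sigma_t'$ in each. If all $n$ pairs are tied at some $\lambda$, then the vector $(\xi_t(\sigma_t)-\xi_t(\sigma'_t))_t\in\mathbf R^n$ lies in a fixed affine image of $\Delta$. That image has dimension at most $n-1$, and the vector has a density, so this has probability zero. There are finitely many choices, which proves the claim. Fix a realization for which it holds.

\begin{claim}\label{cl:sink}
Assign the periods in $J(\lambda)$ by their unique maximizers, and count only those periods. Then some agent $i$ with $\lambda_i>0$ envies nobody.
\end{claim}

Suppose not. Start from an agent $h$ with $\lambda_h\ge1/n$, and keep moving from an agent to one she envies. We either close a cycle or reach an agent $g$ with $\lambda_g=0$. In the first case, trading along the cycle raises the weighted sum by at least $\eta\gamma$. In the second, let each agent on the path take the objects of the next, and let $g$ take those of $h$. The weighted sum rises by at least $(\frac1n+\eta)\gamma-\eta\Gamma=\eta\gamma$. Both cases contradict $(\ast)$, which proves the claim.

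The hyperplanes $w_t(\sigma,\lambda)=w_t(\sigma',\lambda)$ divide $\Delta$ into polytopes. Call these polytopes, and all their nonempty faces, cells. Each $M_t$ is constant on the relative interior of a cell. Write $\lambda^F$ for the barycenter of cell $F$. By continuity,
\begin{equation}\label{eq:nested}
M_t(\lambda^F)\subseteq M_t(\lambda^{F'})\quad\text{whenever $F'$ is a face of $F$.}
\end{equation}
Label each $\lambda^F$ with an agent given by Claim~\ref{cl:sink}. Every label is in the support of the point that carries it, so this is a Sperner labeling of the barycentric subdivision of the cells. By Sperner's lemma, there is a chain of cells $F_1\subset\dots\subset F_n$ whose barycenters carry all $n$ labels.

Choose $\mu_t\in M_t(\lambda^{F_n})$ for every $t$. A Pareto improvement on $\mu$ would raise the weighted sum by at least $\eta\gamma$, so $\mu$ is efficient by $(\ast)$. Now take any agent $i$, and let $F_\ell$ carry her label. By \eqref{eq:nested}, $\mu_t$ is the unique maximizer at $\lambda^{F_\ell}$ in every period of $J(\lambda^{F_\ell})$. So $i$ envies nobody when only these periods are counted. By Claim~\ref{cl:ties}, at most $n-1$ periods are left out. Lemma~\ref{lem:half} gives the bound on swaps.
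\end{proof}

\begin{remark}
In this proof, each agent sets aside the same periods in all her comparisons. Under that requirement, $n-1$ cannot be improved, even without efficiency. Take $n-1$ periods, each with one object that all agents value at $1$, and let every other object be worthless. Some agent receives nothing of value, and she must set aside every period. So the logarithmic bound of Proposition~\ref{prop:main} is possible only because the periods may depend on the agent who is envied.
\end{remark}

\end{document}
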